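# The Worst-Case Gap Between Pairwise and Model Consistency in Ultrahigh-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

The data can favor the true model over each single competitor and still fail to single it out from all of them. We determine how large this gap can be when the prior may be chosen freely and no eigenvalue condition is placed on the design. Consider a Gaussian linear model with known variance, $n$ observations, $p$ covariates, and at most $s$ nonzero coefficients. Suppose that each nonzero coefficient is, in magnitude, at least $z$ times the largest standard error occurring in any submodel of $m\ge 2s$ covariates. Any two models can be distinguished as $z\to\infty$. We show that $z^2\ge C(1+s^2/m)\log p$ permits identification of the true model on every design. Our main result is that this rate cannot be improved. If $m\le s^2$, $\log p\ge Csm^2$, and $n\ge Cm\log p$, there are designs on which, at $z^2=c(s^2/m)\log p$, every prior leaves some true model with expected posterior probability at most $p^{-cs}$. For large $s$, the lower bound on $z^2$ persists up to a power of $\log s$ when only $\log p\ge s^{\epsilon}$. The designs are built from product codes.

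KEY WORDS: Beta-min condition; Expander; Minimax lower bound; Multiplicity; Nonlocal prior; Variance inflation factor.

## 1. INTRODUCTION

We study how much more signal is needed to select a model than to compare two models. Johnson and Rossell (2012) separated *pairwise consistency*, in which the Bayes factor of the true model against each competitor diverges, from *model consistency*, in which its posterior probability tends to 1. For designs with bounded eigenvalues, they proved that local priors can lack the second property and that nonlocal priors restore it. We ask how much of the gap belongs to the problem itself, so that no choice of prior can remove it.

We consider the model
$$Y\sim N(X\beta,\sigma^2I_n),\tag{1}$$
where $\sigma$ is known and $X$ is a fixed $n\times p$ matrix with columns $x_j$ and $p\ge3$. The vector $\beta$ belongs to the set $\mathcal B(s,a)$ of vectors with at most $s$ nonzero components, each of magnitude at least $a$. Any prior supported on this set is nonlocal. Define
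$$d_m=\min\{\|X\delta\|:\ \|\delta\|_0\le m,\ \|\delta\|_\infty=1\},\qquad z_m=a\,d_m/\sigma .\tag{2}$$
The number $\sigma/d_m$ is the largest standard error of a least squares coefficient in any submodel with at most $m$ covariates. Hence the $z$-statistic of each active covariate has mean at least $z_m$ in magnitude, in every such submodel that contains the true one.

Two models of size at most $s$ can be compared by fitting their union and thresholding at $a/2$ a coefficient that belongs to only one of them. The error probability is at most $2\Phi(-z_{2s}/2)$. Pairwise comparisons therefore need only $z_{2s}\to\infty$. For orthogonal designs, selection needs $z_{2s}^2$ of order $\log p$, the Bonferroni correction for $p$ covariates.

Existing theory retains the order $\log p$ under correlation through conditions on sparse eigenvalues, compatibility constants, or the separation per omitted covariate. This is so for subset selection (Wainwright 2009; Shen, Pan, and Zhu 2012; Gao and Aragam 2025), and for its refinement that exploits the lower bound $a$ (Gao, Tai, and Aragam 2023). Bayesian analyses use similar conditions (Castillo, Schmidt-Hieber, and van der Vaart 2015; Shin, Bhattacharya, and Johnson 2018; Rossell 2022).

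Without such conditions, a union bound over models gives $s\log p$, as in the work of Misra, Vuffray, and Lokhov (2020) on graphical models. The lower bounds known to us, written in terms of $z_m^2$, are at most of order $\log p$. Larger lower bounds exist for inference on one coefficient (Cai and Guo 2017). These rely on many undetectably small coefficients, which $\mathcal B(s,a)$ excludes.

We close this gap when $p$ is sufficiently large relative to $s$. The worst-case threshold for $z_m^2$ is then of order
$$(1+s^2/m)\log p .$$
At $m=2s$, this is the logarithm of the number of *models*, so the union bound cannot be improved. The Bonferroni order is valid on all designs only when standard errors are controlled in submodels with about $s^2$ covariates.

Section 2 states the results, and Section 3 describes the designs used in the lower bounds. Section 4 discusses consequences and limitations. The remaining proofs appear in the Supplementary Material at the end of the article.

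## 2. MAIN RESULTS

A model is a set $\mathbf k\subseteq\{1,\dots,p\}$ with indicator vector $1_{\mathbf k}$, and $\mathbf t$ denotes the support of $\beta$. A *rule* assigns to the data a probability distribution $\pi(\cdot\mid Y)$ on models. Rules include all posterior distributions and all frequentist selectors, and they may depend on $X,s,a$, and $\sigma$.

We assume $2s\le m\le p$ and consider designs with $d_m>0$. We write
$$V_m=\max_j\|x_j\|^2/d_m^2,$$
which bounds every variance inflation factor in every submodel of size $m$. The letters $c$ and $C$ denote positive universal constants.

We begin with the sufficient condition.

**Theorem 1.** *For any design, suppose that $z_m^2\ge1400\,(1+s^2/m)\log p$.*

*(a) There is a selector whose error probability is at most $2p^{-4}$ for every $\beta\in\mathcal B(s,a)$.*

*(b) For each finite $\bar a\ge a$, there is a prior on $\mathcal B_0=\{\beta\in\mathcal B(s,a):\|\beta\|_\infty\le\bar a\}$, depending on $X$, whose posterior satisfies $E_\beta\,\pi(\mathbf t\mid Y)\ge1-2p^{-2}$ for every $\beta\in\mathcal B_0$.*

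The selector in (a) thresholds a debiased estimator in the manner of Zhang and Zhang (2014). The prior in (b) maximizes a generalized entropy, following Grünwald and Dawid (2004). The proof makes little use of the gap around 0, so one might expect a nonlocal prior to do much better. Our main result shows that in the worst case it cannot.

**Theorem 2.** *Suppose that $m\le s^2$, $\log p\ge Csm^2$, and $n\ge Cm\log p$. Let $1\le v\le m$ and $\gamma=\sqrt{v/m}$. There is an $n\times p$ design with $V_m\le Cv$ that has the following property. If*
$$z_m^2\le c\,\gamma\,\frac{s^2}{m}\log p,$$
*then for every rule there is a vector $\beta=a1_{\mathbf t}\in\mathcal B(s,a)$ with*
$$E_\beta\,\pi(\mathbf t\mid Y)\le p^{-c\gamma s}.$$

The choice $v=m$ matches Theorem 1. The choice $v=1$, $m=2s$ gives a design with bounded variance inflation in all submodels of size $2s$, on which $z_{2s}^2$ must still be at least of order $\sqrt s\,\log p$.

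Let $z_m^*(X)$ be the infimum of the values of $z_m$ at which some rule has $E_\beta\pi(\mathbf t\mid Y)\ge1/2$ throughout $\mathcal B(s,a)$.

**Corollary 1.** *If $\log p\ge Cs\min(m,s^2)^2$ and $n\ge Cm\log p$, then*
$$c\,(1+s^2/m)\log p\ \le\ \sup_X z_m^*(X)^2\ \le\ 1400\,(1+s^2/m)\log p .$$

The restriction on $p$ holds eventually when the size of the true model is fixed and $p$ grows, as in Johnson and Rossell (2012). In that setting the two notions of consistency separate as follows.

**Corollary 2.** *Fix $s\ge2$, and let $p\to\infty$ with $n\ge Cs\log p$. There are designs and values of $a$ for which both statements below hold on $\mathcal B_0=\{\beta\in\mathcal B(s,a):\|\beta\|_\infty\le2a\}$.*

*(a) Give the coefficients of each model independent uniform priors on $[-2a,-a]\cup[a,2a]$. Then the Bayes factor of $\mathbf t$ against $\mathbf k$ exceeds $p^{cs}$ with probability tending to 1. The convergence is uniform in $\beta\in\mathcal B_0$ and in $\mathbf k\ne\mathbf t$ with $|\mathbf k|\le s$.*

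*(b) For all priors on models and coefficients, and all large $p$, $\inf_{\beta\in\mathcal B_0}E_\beta\pi(\mathbf t\mid Y)\le p^{-cs}$.*

Much smaller values of $p$ can be treated at a logarithmic cost.

**Theorem 3.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Suppose that $s\ge C_\epsilon$, $m\le s^2$, $\log p\ge s^\epsilon$, and $n\ge Cm\log p$. Then there is an $n\times p$ design on which, whenever*
$$z_m^2\le\frac{s^2\log p}{m\,(\log s)^{C_\epsilon}},$$
*every rule has $E_\beta\pi(\mathbf t\mid Y)\le1/p$ for some $\beta\in\mathcal B(s,a)$.*

## 3. CONSTRUCTION OF THE DESIGNS

### 3.1 Models Whose Covariates Nearly Cancel

We need many models with a small total signal, although no small set of covariates approximates any single covariate.

**Lemma 1.** *Let $G$ be a positive semidefinite matrix of order at most $p$ such that*
$$\delta'G\delta\ge\|\delta\|_\infty^2\quad\text{whenever }\|\delta\|_0\le m.\tag{3}$$
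*Suppose that $N$ distinct models of size at most $s$ satisfy $1_{\mathbf k}'G1_{\mathbf k}\le R$. If $n\ge Cm\log p$, there is an $n\times p$ design with $V_m\le9\max_jG_{jj}$ and the following property. Whenever $z_m^2\le(\log N)/(18R)$, every rule has $E_\beta\pi(\mathbf t\mid Y)\le N^{-1/4}$ for one of the $N$ vectors $\beta=a1_{\mathbf k}$.*

Taking $G=I_p$ and the $p$ singleton models gives the usual bound of order $\log p$. Extremal vectors for the uncertainty principle (Donoho and Stark 1989) already give more.

*Example.* Let $H=2^{-r}((-1)^{x\cdot y})$ be the orthogonal Hadamard matrix indexed by $\mathbb F_2^{2r}$. Put $A=[I,\,-H]$, $s=2^{r+1}$, and $p=s^2/2$. Then $\|\delta\|_\infty\le2^{-r}\|\delta\|_1+\|A\delta\|$ for all $\delta$, so $G=(8m/s^2)I+2A'A$ satisfies (3).

There are at least $2^{r^2}$ subspaces $U$ of dimension $r$, and each gives a null vector $(1_{U^\perp},1_U)$ of $A$. Lemma 1 applies with $R=8m/s$. Thus $z_{2s}^2$ must be at least of order $(\log p)^2$, even though $V_{2s}$ is bounded and $p$ is quadratic in $s$.

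### 3.2 Designs From Arrays

To gain a factor of $s$, we need $p^{cs}$ null vectors with at most $s$ nonzero entries. Consider the grid $\{1,\dots,D\}^h$ and its $hD^{h-1}$ axis-parallel lines. A *word* on a line assigns a symbol from a finite alphabet to each of its $D$ points. Each line $\ell$ is given a dictionary $\mathcal A_\ell$ of words, and there is one covariate for each pair $(\ell,\omega)$ with $\omega\in\mathcal A_\ell$.

For a coefficient vector $\delta$, let $\delta_\ell$ be the block belonging to $\ell$. For $x\in\ell$, define the *marginal* $\mu_{\ell,x}$, a vector indexed by symbols $\alpha$, by
$$\mu_{\ell,x}(\alpha)=\sum_{\omega\in\mathcal A_\ell:\ \omega(x)=\alpha}\delta_{\ell,\omega}.$$
Let $A\delta$ list the differences $\mu_{\ell,x}-\mu_{\ell',x}$ over all unordered pairs of lines that cross at a point $x$.

An array of symbols on the grid is *admissible* if it reads as a dictionary word along every line. These words form a model $\mathbf k$ of size $hD^{h-1}$ with $A1_{\mathbf k}=0$. Distinct arrays give distinct models.

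Call a dictionary *expanding* if any $w\le m$ of its words show at least $3w/4$ distinct symbols per position, on average over the $D$ positions. The next lemma is due to Berinde et al. (2008), and we include its short proof in Section S.2.

**Lemma 2.** *If $\mathcal A_\ell$ is expanding and $\|\delta\|_0\le m$, then $\sum_{x\in\ell}\|\mu_{\ell,x}\|_1\ge(D/2)\|\delta_\ell\|_1$.*

A sparse null vector of $A$ with one large entry must therefore carry mass on many lines. Consequently, a ridge term of size about $m/s^2$, added to a multiple of $A'A$, gives (3). An admissible model then has $R$ of order $m/s$. The difficulty is to make the dictionaries expanding while keeping many admissible arrays.

**Lemma 3.** *Let $h=2$, and let $\kappa,b,D$ be positive integers with $\rho=2\kappa/D\le10^{-6}$, $m\ge4D$, and $b\ge4m$. Put $\nu=\kappa b^2$. There are expanding dictionaries, each with at most $2^\nu$ words, for which at least $2^{\kappa\nu/2-1}$ arrays are admissible. Two distinct words in the same dictionary agree in at most $\rho D$ positions.*

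We start from the product of a linear code with itself. Comparing rows with columns in such products is a standard test in coding theory (Ben-Sasson and Sudan 2006). The code is a subspace design (Guruswami and Xing 2013), and we thin it at random so that it meets small affine subspaces in few points (Guruswami 2011). The main step shows that poor expansion forces some set of $w$ words to have affine dimension $O(\rho^2w)$, whereas thinning enforces dimension at least of order $\rho w$.

## 4. DISCUSSION

Sparse eigenvalue conditions ensure that a competitor differing from the truth in many covariates fits proportionally worse. A penalty of order $\log p$ per covariate relies on this. Theorem 2 shows that such conditions cannot simply be replaced by control of standard errors. In our designs with $v=m$, there are $p^{cs}$ models whose entire signal is comparable to the unconfounded signal of $m/s$ covariates. There is no conflict with Johnson and Rossell (2012), whose fixed coefficients and bounded eigenvalues make $z_m^2$ of order $n$.

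The results have several limitations. The lower bounds concern worst-case designs, and their constants are very small. The procedures in Theorem 1 are not computationally efficient, and we do not claim that product moment or inverse moment priors attain their rate.

Two questions remain open. When $p$ is polynomial in $s$, we place the worst-case threshold for $z_{2s}^2$ only between the order $(\log p)^2$ of the example and $s\log p$. When $V_{2s}$ is bounded and $p$ is large, we place it only between $\sqrt s\log p$ and $s\log p$.

## SUPPLEMENTARY MATERIAL

### S.1 Proof of Theorem 1

**(a)** Let $L=\lfloor m/(2s)\rfloor\ge m/(4s)$. The set $K_0=\{\delta:\|\delta\|_0\le2s,\ \|X\delta\|\le1\}$ is compact and symmetric. Let $K$ be its convex hull.

We use Maurey's sampling argument (Pisier 1981). Any $\delta\in K$ is the mean of a distribution on $K_0$. The average $\bar\delta$ of $L$ independent draws from this distribution is $m$-sparse, and $E\|X\bar\delta\|^2\le\|X\delta\|^2+1/L$. Hence
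$$d_m\delta_j=E(d_m\bar\delta_j)\le E\|X\bar\delta\|\le\|X\delta\|+L^{-1/2}.$$
By the minimax theorem,
$$\min_{\|u\|\le1}\max_{\delta\in K}(d_m\delta_j-u'X\delta)=\max_{\delta\in K}(d_m\delta_j-\|X\delta\|)\le L^{-1/2}.$$
Thus there are vectors $u_j$ with $\|u_j\|\le1$ such that
$$|d_m\delta_j-u_j'X\delta|\le2\sqrt{s/m}\,\|X\delta\|\quad\text{whenever }\|\delta\|_0\le2s.\tag{4}$$

Write $Y=X\beta+\sigma\xi$. Let $\tilde\beta$ minimize the residual sum of squares over $s$-sparse vectors, and put $\delta=\tilde\beta-\beta$. Then $\|X\delta\|^2\le2\sigma\xi'X\delta$. It follows that $\|X\delta\|\le2\sigma\max_{|\mathbf k|=s}\|P_{\mathbf t\cup\mathbf k}\xi\|$, where $P_{\mathbf j}$ projects onto the columns in $\mathbf j$.

We have $P(\chi^2_r>2r+3x)\le e^{-x}$ (Laurent and Massart 2000). Taking $x=(s+4)\log p$ and a union bound gives $\|X\delta\|\le9\sigma\sqrt{s\log p}$, except with probability $p^{-4}$. Also $\max_j|u_j'\xi|\le\sqrt{10\log p}$, except with probability $p^{-4}$.

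Define $\hat\beta_j=\tilde\beta_j+u_j'(Y-X\tilde\beta)/d_m$. Outside the two exceptional events, (4) gives
$$d_m|\hat\beta_j-\beta_j|\le\sigma\sqrt{\log p}\,\big(\sqrt{10}+18s/\sqrt m\big)\le\sigma\sqrt{334(1+s^2/m)\log p}<a\,d_m/2 .$$
Hence $\{j:|\hat\beta_j|>a/2\}=\mathbf t$.

**(b)** For a rule $\pi$, let
$$Q(\beta,\pi)=E_\beta\sum_{\mathbf k}\big(\pi(\mathbf k\mid Y)-1\{\mathbf k=\mathbf t\}\big)^2 .$$
This function is continuous on the compact set $\mathcal B_0$, on which the support of $\beta$ is locally constant. The Bayes risk $Q(\Pi)=\min_\pi\int Q(\beta,\pi)\,d\Pi$ is attained by the posterior and is upper semicontinuous in $\Pi$. It therefore has a maximizer $\Pi^*$, and $Q(\Pi^*)\le4p^{-4}$ by (a).

Fix $\beta\in\mathcal B_0$. Let $\Pi_\eta$ mix $\Pi^*$ with a point mass at $\beta$ of weight $\eta$, and let $\pi_\eta$ be its posterior. Then
$$Q(\Pi^*)\ge Q(\Pi_\eta)\ge(1-\eta)Q(\Pi^*)+\eta\,Q(\beta,\pi_\eta),$$
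so $Q(\beta,\pi_\eta)\le4p^{-4}$. As $\eta\to0$, $\pi_\eta$ converges pointwise to the posterior $\pi^*$ of $\Pi^*$. Bounded convergence gives $E_\beta\{1-\pi^*(\mathbf t\mid Y)\}^2\le4p^{-4}$, and Jensen's inequality finishes the proof. ∎

### S.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Pad $G$ to order $p$ with an identity block. This preserves (3) and the largest diagonal entry. Let $X=2n^{-1/2}\Gamma G^{1/2}$, where $\Gamma$ is an $n\times p$ standard Gaussian matrix.

The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek 2001). Take $x=\sqrt n/4$ and a union bound over at most $p^m$ supports. Some realization then satisfies
$$\delta'G\delta\le\|X\delta\|^2\le9\,\delta'G\delta$$
for all $m$-sparse $\delta$. For this realization $d_m\ge1$, so $V_m\le9\max_jG_{jj}$ and $a/\sigma\le z_m$.

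Let $\Lambda_{\mathbf k}$ be the likelihood ratio of $\beta=a1_{\mathbf k}$ against $\beta=0$. Then
$$E_0\Lambda_{\mathbf k}^2=\exp(a^2\|X1_{\mathbf k}\|^2/\sigma^2)\le e^{9z_m^2R}\le N^{1/2}.$$
Since $\sum_{\mathbf k}\pi(\mathbf k\mid Y)^2\le1$, the Cauchy–Schwarz inequality gives
$$\frac1N\sum_{\mathbf k}E_0\{\Lambda_{\mathbf k}\,\pi(\mathbf k\mid Y)\}\le(N^{1/2}N^{-1})^{1/2}=N^{-1/4}.\qquad∎$$

*Proof of Lemma 2.* Order the words in the support of $\delta_\ell$ so that their coefficients satisfy $|\delta_1|\ge|\delta_2|\ge\cdots$. Let $c_i$ count the positions at which word $i$ repeats the symbol of an earlier word. Expansion gives $\sum_{i\le w}c_i\le Dw/4$ for each $w$. Summation by parts yields $\sum_ic_i|\delta_i|\le(D/4)\|\delta_\ell\|_1$.

At a position $x$, $\|\mu_{\ell,x}\|_1$ is at least $\|\delta_\ell\|_1$ minus twice the absolute mass of the repeating words. Summing over $x$ proves the lemma. ∎

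### S.3 Proof of Lemma 3

All linear algebra in this subsection is over $\mathbb F_2$.

**Step 1: the linear code.** We claim that there are $b\times\kappa b$ matrices $Z_1,\dots,Z_D$ such that
$$\sum_l\dim(W\cap\ker Z_l)\le2\kappa\dim W\tag{5}$$
for every subspace $W\subseteq\mathbb F_2^{\kappa b}$ of dimension $r\le m$.

Choose the matrices independently and uniformly. If (5) fails for $W$, there are $2\kappa r$ pairs $(l,u)$ with $u\in W\cap\ker Z_l$, such that the vectors attached to each $l$ are linearly independent. A fixed list of such pairs lies in the respective kernels with probability $2^{-2\kappa rb}$. There are at most $2^{\kappa br}$ subspaces of dimension $r$, and at most $(D2^r)^{2\kappa r}$ lists for each. The failure probability is thus at most
$$\sum_{r=1}^m2^{-\kappa r(b-2r-2\log_2D)}\le\sum_{r\ge1}4^{-r}<1.$$

Let $\mathcal V$ be the space of $b\times\kappa b$ matrices, which has dimension $\nu$. Put $U_l=\{y\in\mathcal V:yZ_l'=0\}$. For a subspace $W\subseteq\mathcal V$, let $W^{(i)}$ consist of the $i$th rows of those $y\in W$ whose first $i-1$ rows vanish. Then $\dim W=\sum_i\dim W^{(i)}$, and $(W\cap U_l)^{(i)}\subseteq W^{(i)}\cap\ker Z_l$. Hence, for a uniformly distributed index $l$,
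$$E_l\dim(W\cap U_l)\le\rho\dim W\quad\text{whenever }\dim W\le m.\tag{6}$$
In particular, a nonzero $y$ lies in $U_l$ for at most $\rho D$ indices $l$.

On a row of the grid, identify $y\in\mathcal V$ with the word $(yZ_l')_{l\le D}$. On a column, identify it with $(Z_ly')_{l\le D}$. In either case, $y$ and $\tilde y$ agree at position $l$ exactly when $y-\tilde y\in U_l$. This proves the last assertion of the lemma.

Each $\kappa b\times\kappa b$ matrix $M$ defines the array $(Z_iMZ_l')_{i,l}$. Its row $i$ is the word $Z_iM$, and its column $l$ is the word $Z_lM'$. By (5), the kernels of the $Z_l$ have trivial intersection, so these $2^{\kappa\nu}$ arrays are distinct.

**Step 2: thinning.** Include each element of $\mathcal V$ in each of the $2D$ dictionaries independently, with probability $2^{-\rho\nu/8}$. The array of a given $M$ is then admissible with probability $2^{-\kappa\nu/2}$.

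Let $\mathcal E$ be the event that no affine subspace of dimension $r\le m$ contains more than $40(r+1)/\rho$ words of one dictionary. Condition on the admissibility of $M$, which forces one word into each dictionary. Put $w=\lceil32(r+1)/\rho\rceil\le40(r+1)/\rho$.

Since $\rho\nu/8\ge2m$, a fixed affine subspace of dimension $r$ contains at least $w$ unforced words with probability at most
$$(2^r2^{-\rho\nu/8})^w\le2^{-\rho\nu w/16}\le2^{-2\nu(r+1)}.$$
There are at most $2^{\nu(r+1)}$ such subspaces. Summing over $r$ and over dictionaries, $\mathcal E$ fails with conditional probability at most $4D2^{-\nu}\le1/2$.

If $N$ is the number of admissible arrays, it follows that $E(N1_{\mathcal E})\ge2^{\kappa\nu/2-1}$. Fix dictionaries for which $\mathcal E$ holds and $N\ge2^{\kappa\nu/2-1}$. It remains to prove that they are expanding.

**Step 3: crowded sets have low dimension.** Call distinct $y,\tilde y\in\mathcal V$ *$l$-partners* if $y-\tilde y\in U_l$. Call a nonempty set *$\theta$-crowded* if each of its points has an $l$-partner in the set for at least $\theta D$ indices $l$. Let $n_l(\mathcal K)$ be the number of points of $\mathcal K$ that have an $l$-partner in $\mathcal K$.

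*Claim.* Suppose that $E_l\,n_l(\mathcal K)\le\theta|\mathcal K|/2$ for all $\mathcal K\subseteq\mathcal V$ with $|\mathcal K|\le\min(B,m)$. Put $T=\lfloor1/(2\rho)\rfloor$. Then a $\theta$-crowded set $\mathcal Y$ of $w\le m$ points has affine dimension
$$r\le2w\,(e^{-\theta T/4}+1/B).\tag{7}$$

The proof resembles the growth arguments used for two-query locally decodable codes (Dvir and Shpilka 2007). Let $W$ be the span of the differences of points of $\mathcal Y$, so that $\dim W=r$. Draw $l_1,\dots,l_T$ independently and uniformly, and put $W_i=\sum_{j\le i}(W\cap U_{l_j})$. By (6), $E\dim W_T\le r/2$.

For $y\in\mathcal Y$, let $\mathcal K_i(y)=\mathcal Y\cap(y+W_i)$. The set $\mathcal Y$ meets exactly $\sum_y|\mathcal K_T(y)|^{-1}$ cosets of $W_T$, and their differences span $W/W_T$. Therefore
$$r\le\dim W_T+\sum_{y\in\mathcal Y}|\mathcal K_T(y)|^{-1}.\tag{8}$$

Condition on $l_1,\dots,l_i$, and suppose that $\mathcal K=\mathcal K_i(y)$ has at most $B$ points. Let $J$ count the points of $\mathcal K$ that have an $l_{i+1}$-partner in $\mathcal Y$ but none in $\mathcal K$. Then $EJ\ge\theta|\mathcal K|/2$.

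These $J$ points lie in distinct cosets of $U_{l_{i+1}}$. Their partners thus supply $J$ distinct points of $\mathcal K_{i+1}(y)\setminus\mathcal K$. Since $(1+x)^{-1}\le1-x/2$ on $[0,1]$,
$$E\,|\mathcal K_{i+1}(y)|^{-1}\le(1-\theta/4)\,|\mathcal K|^{-1}.$$
The sets $\mathcal K_i(y)$ increase with $i$. Hence the mean of $|\mathcal K_i(y)|^{-1}1\{|\mathcal K_i(y)|\le B\}$ contracts by the factor $1-\theta/4$ at each step, and
$$E|\mathcal K_T(y)|^{-1}\le e^{-\theta T/4}+1/B.$$
Taking expectations in (8) proves (7).

**Step 4: two applications of the claim.** Suppose that a set $\mathcal K$ has no $\theta$-crowded subset. Its points can then be removed one at a time, each having a remaining $l$-partner for fewer than $\theta D$ indices $l$. Consequently,
$$E_l\,\#\{\text{cosets of }U_l\text{ meeting }\mathcal K\}\ge(1-\theta)|\mathcal K|,\qquad E_l\,n_l(\mathcal K)\le2\theta|\mathcal K|.\tag{9}$$
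Note also that $e^{-T/64}\le\rho^2$ when $\rho\le10^{-6}$.

Every set satisfies $E_l\,n_l(\mathcal K)\le\rho|\mathcal K|^2$. The claim therefore applies with $\theta=1/16$ and $B=1/(32\rho)$. It shows that a $(1/16)$-crowded set of $w\le m$ points has $r\le66\rho w$.

For such a set, $W\cap U_l\ne\{0\}$ for at least $D/16$ indices, so (6) gives $r\ge1/(16\rho)$. Thus $w\ge1/(1056\rho^2)$. By (9), every set with at most $\min\{1/(1100\rho^2),m\}$ points satisfies $E_l\,n_l(\mathcal K)\le|\mathcal K|/8$.

The claim now applies with $\theta=1/4$ and $B=1/(1100\rho^2)$. A $(1/4)$-crowded set of $w\le m$ points therefore has $1\le r\le2300\rho^2w$. If it were contained in a dictionary, $\mathcal E$ would give
$$w\le80r/\rho\le184000\,\rho\,w<w,$$
which is impossible. By (9), each dictionary is expanding. ∎

### S.4 Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* If $s<4\times10^6$, apply Lemma 1 to $G=I_p$ and the singleton models, and take $c$ small enough. Otherwise set
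$$D=\lfloor s/2\rfloor,\qquad\kappa=\max\{1,\lfloor10^{-6}\gamma D/2\rfloor\},\qquad\rho=2\kappa/D .$$
Then $\rho\le10^{-6}$, $\kappa\ge c\gamma s$, and $\rho\sqrt m\le C\sqrt v$.

Let $b$ be the largest integer with $\nu=\kappa b^2\le\frac12\log_2p$. The assumption on $p$ gives $b\ge4m$ and $\nu\ge\frac18\log_2p$. Lemma 3 provides at most $2D2^\nu\le p$ covariates and $N$ admissible models of size $2D\le s$, where $\log N\ge c\gamma s\log p$.

Let $\delta$ be $m$-sparse, and fix a covariate $(\ell,\omega)$. For $x\in\ell$, let $\ell_x$ be the other line through $x$, and put $e_x=\mu_{\ell,x}-\mu_{\ell_x,x}$. Each $e_x$ has at most $m$ nonzero entries. Moreover,
$$\sum_x\|e_x\|^2\le\|A\delta\|^2,\qquad\sum_x\|\mu_{\ell_x,x}\|_1\le\|\delta\|_1 .$$
Lemma 2 gives
$$(D/2)\|\delta_\ell\|_1\le\|\delta\|_1+\sqrt{Dm}\,\|A\delta\|.$$
Every other word of $\mathcal A_\ell$ agrees with $\omega$ in at most $\rho D$ positions. Hence
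$$D|\delta_{\ell,\omega}|\le\Big|\sum_{x\in\ell}\mu_{\ell,x}(\omega(x))\Big|+\rho D\|\delta_\ell\|_1\le(1+2\rho)\|\delta\|_1+\sqrt D\,(1+2\rho\sqrt m)\|A\delta\|.$$
Since $\|\delta\|_1\le\sqrt m\,\|\delta\|$, condition (3) holds for
$$G=\frac{8m}{D^2}\,I+\frac{2(1+2\rho\sqrt m)^2}{D}\,A'A .$$

Every column of $A$ has exactly $D$ nonzero entries, each equal to $\pm1$. Together with $m\le s^2$, this gives $G_{jj}\le Cv$. An admissible model has $1_{\mathbf k}'G1_{\mathbf k}=16m/D\le48m/s$. Lemma 1 completes the proof. ∎

*Proof of Corollary 1.* The upper bound is Theorem 1(a). For $m\le s^2$, the lower bound is Theorem 2 with $v=m$. For $m>s^2$, apply Lemma 1 to $G=I_p$. ∎

*Proof of Corollary 2.* Use Theorem 2 with $m=v=2s$. Choose $a$ so that $z=z_{2s}$ attains the bound there, which makes $z^2$ a constant multiple of $s\log p$. This gives (b).

For (a), let $P=P_{\mathbf t\cup\mathbf k}$. For $\tilde\beta$ supported on $\mathbf t\cup\mathbf k$, put $u=X(\tilde\beta-\beta)/\sigma$. The log-likelihood ratio of $\tilde\beta$ against $\beta$ is $u'P\xi-\|u\|^2/2$. It lies between $-\|P\xi\|^2/2-\|u\|^2$ and $\|P\xi\|^2-\|u\|^2/4$.

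Under the prior for $\mathbf k$, $\|u\|\ge z$ surely. Under the prior for $\mathbf t$, $\|u\|\le1$ with probability at least $(2+2sz\sqrt{V_{2s}})^{-s}$. To see this, restrict each coordinate to lie within $\min\{a,\sigma/(s\max_j\|x_j\|)\}$ of its true value. The log Bayes factor is therefore at least
$$z^2/4-\tfrac32\|P\xi\|^2-1-s\log(2+2sz\sqrt{V_{2s}}).$$
Here $s$ is fixed, $V_{2s}\le Cs$, and $\|P\xi\|^2$ is chi-squared with at most $2s$ degrees of freedom. The expression exceeds $z^2/8$ with probability tending uniformly to 1. ∎

### S.5 Proof of Theorem 3

We use the following theorem of Kalev and Ta-Shma (2022). Let $D$ be prime and $15\le b\le\kappa\le D$. To each polynomial $f$ over $\mathbb F_D$ of degree less than $\kappa$, assign the word whose symbol at $x\in\mathbb F_D$ is $(f(x),f'(x),\dots,f^{(b-1)}(x))$. Then, for any $w\le m$ such words, the numbers of distinct symbols at the $D$ positions sum to at least
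$$w\Big\{D-\tfrac12\,\kappa(b+1)(Dm)^{1/(b+1)}\Big\}.$$

Let $h=1+\lceil2/\epsilon\rceil$. Choose a prime $D$ between $\frac12(s/h)^{1/(h-1)}$ and $(s/h)^{1/(h-1)}$. Put
$$b=\lceil\log_2(Dm)\rceil,\qquad\kappa=\lfloor D/\{8(b+1)^2\}\rfloor,\qquad\eta=1/\{8(b+1)\}.$$
For a set $\mathcal Y$ of words, let $\Delta(\mathcal Y)$ be $|\mathcal Y|$ minus the average number of distinct symbols per position. For large $s$ the quoted theorem applies, and it gives $\Delta(\mathcal Y)\le\eta|\mathcal Y|$ whenever $|\mathcal Y|\le m$.

**Tuples of polynomials expand.** Encode tuples of such polynomials, of any fixed length, componentwise. We show by induction on $w$ that any set $\mathcal Y$ of $w\le m$ tuples has $\Delta(\mathcal Y)\le2\eta w\log_2w$. The case $w=1$ is trivial.

For $w>1$, split $\mathcal Y$ according to the value of a component in which its members are not all equal. Let the groups $\mathcal Y_i$ have sizes $w_1\ge w_2\ge\cdots$. Let $c_i$ be the fraction of positions at which the polynomial of group $i$ repeats the symbol of an earlier group. Then $c_1=0$, and $\sum_{i\le j}c_i\le\eta j\le2\eta(j-1)$ for $j\ge2$. Summation by parts gives
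$$\Delta(\mathcal Y)\le\sum_i\Delta(\mathcal Y_i)+\sum_ic_iw_i\le\sum_i\Delta(\mathcal Y_i)+2\eta\sum_{i\ge2}w_i .$$
Since $w_i\le w/2$ for $i\ge2$, the induction closes. As $2\eta\log_2m\le1/4$, the dictionary of all tuples is expanding.

**Counting arrays.** Identify the grid with $\mathbb F_D^h$. Take $g$ polynomials in $h$ variables, each of degree less than $\kappa$ in every variable. Let the symbol at $x$ list all their mixed partial derivatives of order less than $b$ in each variable.

Along any line, this array encodes a tuple of $gb^{h-1}$ univariate polynomials of degree less than $\kappa$. Let $\mathcal A_\ell$ consist of all such encodings. There are then at most $sD^{g\kappa b^{h-1}}$ covariates, and $N\ge D^{g\kappa^h}$ admissible models of size $hD^{h-1}\le s$.

Choose the largest $g$ with $g\kappa b^{h-1}\log D\le\frac12\log p$. Since $\kappa\le s^{\epsilon/2}$ and $\log p\ge s^\epsilon$, we have $g\ge1$ for large $s$, and there are at most $p$ covariates. Moreover, for a constant $c_h>0$,
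$$\log N\ge\tfrac14(\kappa/b)^{h-1}\log p\ge\frac{c_h\,s\log p}{(\log s)^{3(h-1)}}.\tag{10}$$

**Verifying (3).** Let $\delta$ be $m$-sparse with $A\delta=0$. Then $F(x)=\|\mu_{\ell,x}\|_1$ does not depend on the line $\ell$ through $x$, and $F(x)\le\|\delta_\ell\|_1$.

By Lemma 2, the average of $F$ on any line is at least half its maximum on that line. The same lemma shows that $\max F\ge\|\delta\|_\infty/2$. Start at a maximizing point and average over the $h$ directions in turn. The mean of $F$ over the grid is then at least $2^{-h-1}\|\delta\|_\infty$. Summing over the lines in one direction gives
$$\sqrt m\,\|\delta\|\ge\|\delta\|_1\ge2^{-h-1}D^{h-1}\|\delta\|_\infty .$$

Put $\lambda=2\cdot4^{h+1}m/D^{2h-2}$. The last inequality shows that $A\delta\ne0$ on the compact set
$$\{\delta:\ \|\delta\|_0\le m,\ \|\delta\|_\infty=1,\ \lambda\|\delta\|^2\le1\}.$$
Hence $G=\lambda I+\tau A'A$ satisfies (3) for a sufficiently large $\tau$. Admissible models have $1_{\mathbf k}'G1_{\mathbf k}=\lambda hD^{h-1}\le C_h\,m/s$. Lemma 1 and (10) now give the theorem, because $N^{-1/4}\le1/p$ for large $s$. ∎
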